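# A SHORT PROOF OF CONSISTENCY FOR GEMAN'S SIEVE ESTIMATOR OF THE DRIFT OF A RECURRENT DIFFUSION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose that one path of the diffusion

$$dx_t=g(x_t)\,dt+\sigma\,dw_t \tag{1.1}$$

is observed up to time $t$, and that the drift $g$ is to be estimated on a compact interval. Here $w_t$ is a standard Brownian motion, and $\sigma>0$ and the starting point $x_0$ are constants. Maximizing the likelihood over all candidate drifts gives nothing useful. Grenander's method of sieves [9] (see also Geman and Hwang [7]) maximizes it over a set which grows with the data.

Geman [6] took for this set the linear combinations of finitely many members of a complete, uniformly bounded system of functions, with a logarithmic bound on the absolute sum of the coefficients. He proved that the maximizers converge to $g$ in $L_2$, almost surely, if $g$ is Lipschitz, $x_t$ is recurrent, and the number of terms diverges no faster than a power less than one of the time spent in the interval. Null recurrence is allowed.

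His proof, the only earlier one known to me, cuts the path at two sequences of stopping times. It establishes large deviation bounds for the pieces and for an embedded two-state chain, and then covers the sieve by small cells. Later work on general recurrent processes offers other tools: deviation inequalities obtained by regeneration (Löcherbach and Loukianova [11]), and uniform estimates of local time obtained from entropy bounds (Loukianova and Loukianov [12]).

This paper proves the whole of Geman's theorem with no decomposition of the path, no covering of the sieve, and no ergodic or ratio limit theorem. Two observations take their place:

(1) The log-likelihood is quadratic in the coefficients. Its fluctuation over the entire sieve is therefore controlled by the basis functions and their pairwise products.

(2) For each of these functions the fluctuation is, up to a bounded term, a stochastic integral whose integrand is bounded and vanishes off the interval. The exponential martingale inequality bounds it in terms of the time spent in the interval, however long the excursions outside may be.

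Neither device is new. The first is the argument of Greenshtein and Ritov [8] for $\ell_1$-constrained regression (see also Chatterjee [3]). The second is martingale approximation through the Poisson equation. It was used to prove concentration for ergodic diffusions by Galtchouk and Pergamenshchikov [5], Aeckerle-Willems and Strauch [1], and Choi and Li [4], and was applied to Lasso estimation of an ergodic drift by Aeckerle-Willems, Strauch and Trottner [2]. Its form for centered functions of compact support is familiar from the Papanicolaou–Stroock–Varadhan limit theorem for Brownian motion (see [13], Chapter XIII). What is added here is their combination, with occupation time as the clock, into a proof of Geman's theorem.

## 2. STATEMENT OF MAIN RESULT

The assumptions on (1.1) are those of [6].

**A1.** The drift $g$ is Lipschitz on $R$.

**A2.** With $p(x)=\exp\{2\sigma^{-2}\int_0^x g(y)\,dy\}$, the scale function $\theta(x)=\int_0^x dz/p(z)$ tends to $\pm\infty$ as $x\to\pm\infty$.

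Fix $\Lambda=[\lambda_1,\lambda_2]$, where $\lambda_1<\lambda_2$. Let $\psi_1,\psi_2,\ldots$ be real Borel functions on $\Lambda$ such that

a. $|\psi_j|\le 1$ for every $j$;

b. the uniform closure of their span contains each continuous function on $\Lambda$ which takes equal values at $\lambda_1$ and $\lambda_2$.

Extend the $\psi_j$ by zero off $\Lambda$. Given positive constants $k_1,k_2$ and nondecreasing positive integers $m_t$, which may depend on the path, the sieve is

$$S_t=\Big\{\sum_{j=1}^{m_t}a_j\psi_j:\ \sum_{j=1}^{m_t}|a_j|\le r_t\Big\},\qquad r_t=k_1(\log m_t)^{k_2}.$$

For $\alpha$ vanishing off $\Lambda$, the criterion of [6] is

$$f_t(\alpha)=\exp\Big\{\int_0^t\alpha(x_s)\,dx_s-\frac12\int_0^t\alpha(x_s)^2\,ds\Big\}. \tag{2.1}$$

Let $M_t$ be the set of maximizers of $f_t$ in $S_t$. It is not empty, because $f_t$ is continuous in the coefficients.\* The time spent in $\Lambda$ is

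$$\mathcal J(t)=\int_0^t I_\Lambda(x_s)\,ds .$$

The error is measured with respect to the limiting distribution of this time over $\Lambda$, which can be written explicitly.

**Proposition.** *Under* A1 *and* A2, *each Borel set* $A\subset\Lambda$ *satisfies*

$$\lim_{t\to\infty}\frac1{\mathcal J(t)}\int_0^t I_A(x_s)\,ds=\mathcal C(A):=\frac{\int_A p(x)\,dx}{\int_\Lambda p(x)\,dx}\quad\textit{almost surely.}$$

**Theorem** (Geman). *Let* A1 *and* A2 *hold, and let* $S_t$ *be as above. Suppose that* $m_t\to\infty$ *and that, for some constants* $k_3,\delta>0$ *and all large* $t$,

$$m_t\le k_3\,\mathcal J(t)^{1-\delta}. \tag{2.2}$$

*Then*

$$\lim_{t\to\infty}\ \sup_{\alpha\in M_t}\int_\Lambda|\alpha(x)-g(x)|^2\,\mathcal C(dx)=0\quad\textit{almost surely.}$$

The same proof allows (2.2) to be weakened to

$$(\log m_t)^{4k_2+1}=o(\mathcal J(t)). \tag{2.3}$$

\* Stochastic integrals are defined on the span of the $\psi_j$ by linearity, from one continuous version for each $\psi_j$. The linear relations among finitely many $\psi_j$ form a finite-dimensional space, so this is unambiguous outside a single null set. The complex exponentials mentioned in [6] are also covered, if one maximizes over the real members of $S_t$: apply Lemma 1 below to real and imaginary parts, and take $\beta$ in (3.4) to be a real trigonometric polynomial.

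## 3. PROOF OF THE THEOREM

Write $\|\cdot\|$ for the norm of $L_2(\mathcal C)$, and put $\psi_0=gI_\Lambda$, a bounded function. For bounded Borel $h$ vanishing off $\Lambda$, define

$$N_t(h)=\int_0^t h(x_s)\,dw_s,\qquad D_t(h)=\int_0^t h(x_s)\,ds-\mathcal J(t)\int h\,d\mathcal C .$$

All of the probability in the proof is contained in the first lemma.

**Lemma 1.** *Almost surely* $\mathcal J(t)\to\infty$. *If* $h_1,h_2,\ldots$ *are uniformly bounded Borel functions vanishing off* $\Lambda$, *there is a constant* $K$ *such that, almost surely, for all large* $t$,

$$|N_t(h_j)|+|D_t(h_j)|\le K\sqrt{\mathcal J(t)\log\big(j\mathcal J(t)\big)}\qquad\textit{for every } j\ge1. \tag{3.1}$$

Taking every $h_j=I_A$ gives $D_t(I_A)/\mathcal J(t)\to0$, which is the Proposition. The lemma also shows that the normalized log-likelihood ratio is uniformly close to $-\frac12\|\alpha-g\|^2$:

**Lemma 2.** *If* $m_t\to\infty$, *then almost surely, as* $t\to\infty$,

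$$\Delta_t:=\sup_{\alpha\in S_t}\Big|\frac1{\mathcal J(t)}\log\frac{f_t(\alpha)}{f_t(\psi_0)}+\frac12\|\alpha-g\|^2\Big|
=O\Bigg(r_t^2\sqrt{\frac{\log(m_t\mathcal J(t))}{\mathcal J(t)}}\Bigg). \tag{3.2}$$

Grant both lemmas for the moment, and fix a path on which $\mathcal J(t)\to\infty$ and (3.2) holds. By (2.2), $\log m_t=O(\log\mathcal J(t))$. Hence

$$\Delta_t=O\big((\log\mathcal J(t))^{2k_2+1/2}\,\mathcal J(t)^{-1/2}\big)\to0. \tag{3.3}$$

Let $\beta$ be any finite linear combination of $\psi_1,\psi_2,\ldots$. Since $m_t$ and $r_t$ diverge, $\beta\in S_t$ for large $t$. Every $\alpha\in M_t$ then has $f_t(\alpha)\ge f_t(\beta)$, and the definition of $\Delta_t$ gives

$$\sup_{\alpha\in M_t}\|\alpha-g\|^2\le\|\beta-g\|^2+4\Delta_t. \tag{3.4}$$

Because $\mathcal C$ has no atoms, the continuous functions with equal values at $\lambda_1$ and $\lambda_2$ are dense in $L_2(\mathcal C)$. By b, therefore, $\|\beta-g\|$ can be made arbitrarily small, and the Theorem follows from (3.3) and (3.4).

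Under (2.3) we again have $\Delta_t\to0$, since both $r_t^4\log m_t$ and $r_t^4\log\mathcal J(t)$ are $o(\mathcal J(t))$. The rest of the argument is unchanged.

We turn to the two lemmas.

**Proof of Lemma 1.** Three textbook facts are used.

(i) Under A1 and A2, $\sup_t x_t=+\infty$ and $\inf_t x_t=-\infty$ almost surely ([10], Proposition 5.5.22).

(ii) A continuous local martingale $Y$ with $Y_0=0$ converges almost surely on $\{\langle Y\rangle_\infty<\infty\}$ ([13], Chapter IV). Moreover, for $a,b>0$,

$$\mathsf P\big(|Y_t|\ge a\text{ and }\langle Y\rangle_t\le b\text{ for some }t\big)\le2e^{-a^2/2b}.$$

This is the maximal inequality for the two positive supermartingales $\exp\{\pm\frac ab Y_t-\frac{a^2}{2b^2}\langle Y\rangle_t\}$.

(iii) Itô's formula

$$u(x_t)-u(x_0)=\int_0^t\mathcal Lu(x_s)\,ds+\sigma\int_0^t u'(x_s)\,dw_s,\qquad \mathcal Lu=\tfrac12\sigma^2u''+gu',$$

holds whenever $u'$ is Lipschitz, with any bounded Borel version of $u''$ ([13], Theorem VI.1.5 and Corollary VI.1.6).

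*Divergence of $\mathcal J$.* Choose a smooth $u$ equal to $0$ to the left of $\Lambda$ and to $1$ to its right. Then $\mathcal Lu$ and $u'$ are bounded and vanish off $\Lambda$. By (ii) and (iii), $u(x_t)$ converges almost surely on $\{\mathcal J(\infty)<\infty\}$. But by (i) it takes both values $0$ and $1$ at arbitrarily late times. So $\mathcal J(\infty)=\infty$ almost surely.

*The bound on $N_t$.* By scaling, we may suppose that $|h_j|\le1$, so that $\langle N(h_j)\rangle_t\le\mathcal J(t)$. For integers $j\ge1$ and $n\ge2$, (ii) gives

$$\mathsf P\Big(|N_t(h_j)|\ge2\sqrt{n\log(jn)}\ \text{ for some $t$ with }\mathcal J(t)\le n\Big)\le\frac2{j^2n^2}.$$

This is summable over the pairs $(j,n)$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur, so none occurs with $n$ large. Taking $n=\lceil\mathcal J(t)\rceil$, we obtain for all large $t$

$$|N_t(h_j)|\le4\sqrt{\mathcal J(t)\log(j\mathcal J(t))}\qquad\text{for every } j. \tag{3.5}$$

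*The bound on $D_t$.* Put $\bar h_j=h_j-I_\Lambda\int h_j\,d\mathcal C$, and define

$$v_j(x)=\frac2{\sigma^2p(x)}\int_{-\infty}^x\bar h_j(y)p(y)\,dy,\qquad u_j(x)=\int_{-\infty}^x v_j(y)\,dy .$$

Since $\bar h_j$ vanishes off $\Lambda$ and $\int\bar h_j\,p\,dy=0$, *the function $v_j$ also vanishes off $\Lambda$*. It is Lipschitz, and both $v_j$ and $u_j$ are bounded on $R$, uniformly in $j$. From $p'=2gp/\sigma^2$ we get

$$\mathcal Lu_j=\frac{\sigma^2}{2p}\,(pv_j)'=\bar h_j\quad\text{almost everywhere.}$$

So by (iii), almost surely, for all $j$ and $t$,

$$D_t(h_j)=\int_0^t\bar h_j(x_s)\,ds=u_j(x_t)-u_j(x_0)-\sigma N_t(v_j).$$

The first two terms on the right are uniformly bounded. For the third, apply (3.5) to the sequence $v_1,v_2,\ldots$, divided by its uniform bound. This proves (3.1). ∎

**Proof of Lemma 2.** For $\alpha\in S_t$ write $\phi=\alpha-\psi_0=\sum_{j=0}^{m_t}a_j\psi_j$, where $a_0=-1$ and $\sum|a_j|\le1+r_t$. Substituting (1.1) in (2.1) and completing the square gives

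$$\log\frac{f_t(\alpha)}{f_t(\psi_0)}=\sigma N_t(\phi)-\frac12\int_0^t\phi(x_s)^2\,ds
=\sigma N_t(\phi)-\frac12D_t(\phi^2)-\frac12\mathcal J(t)\|\alpha-g\|^2 .$$

Now $N_t(\phi)=\sum_j a_jN_t(\psi_j)$ and $D_t(\phi^2)=\sum_{j,k}a_ja_kD_t(\psi_j\psi_k)$. Therefore

$$\mathcal J(t)\Delta_t\le\sigma(1+r_t)\max_{0\le j\le m_t}|N_t(\psi_j)|+\tfrac12(1+r_t)^2\max_{0\le j,k\le m_t}|D_t(\psi_j\psi_k)| .$$

Apply Lemma 1 to the sequence $\psi_0,\psi_1,\ldots$, and to the products $\psi_j\psi_k$ listed in order of increasing $\max(j,k)$. Each maximum involves at most the first $(m_t+1)^2$ terms of its sequence, so both are $O\big(\sqrt{\mathcal J(t)\log(m_t\mathcal J(t))}\big)$ almost surely. Since $r_t\to\infty$, this is (3.2). ∎
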